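# A Smoothness Threshold for Graph-Independent High-Gain Tracking in Consensus Control based on Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In leader-follower consensus with Gaussian process compensation, the standard tracking bound divides the model error by the smallest eigenvalue of the grounded Laplacian. We ask whether this amplification is unavoidable. We consider $n$ first-order agents on a connected undirected graph, with feedforward of the leader velocity and a Matérn-type prior of smoothness $\nu$ in dimension $m$. Each agent stores $M$ noise-free samples placed offline, where $M$ exceeds a constant.

The root-mean-square tracking error at high gain $k$ has a sharp threshold. If $\nu>2m$, a design that exchanges neither data nor predictions attains the error $O(M^{-\nu/m}/k)$ uniformly over all graphs of all sizes. If $\nu\le 2m$, no design with a bounded sharing radius has a graph-independent error bound. For $M\gtrsim\log n$, we also determine the optimal error on every graph up to a polylogarithmic factor in $n$. For $\nu>2m$, a high-probability bound holds at finite gain under a graph-dependent gain condition.

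## I. Introduction

Model-based controllers can only cancel the dynamics they know. Gaussian process regression (GPR) is a popular way to supply the missing part of a model, because its predictions come with error bounds [2], [3]. In a multi-agent system (MAS), each agent can store only a limited number of samples. One must therefore decide which agent stores what, and how it uses what it stores.

Yang et al. [1] let each follower average the posterior means of its neighborhood with precision weights. Their tracking bound is proportional to the model error divided by $\lambda_{\min}(\tilde L)$, where $\tilde L$ is the grounded Laplacian. At fixed gain it suggests two remedies, better predictions and a better connected network. On a chain of $n$ followers, $1/\lambda_{\min}(\tilde L)$ has order $n^2$. Later work improves the predictions through dynamic average consensus [4], event-triggered data collection [5], error-informed selection of neighbors [6] and asynchronous aggregation [7].

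In these works, the compensation term is meant to be a good estimate of the unknown dynamics. Team decision theory shows, however, that conditional means need not be optimal when the agents' errors are coupled through the cost [8], [9]. We are not aware of work that determines the smallest tracking error attainable in the protocol of [1] with a given memory.

The main contribution of this paper is an answer to this question for noise-free samples and the high-gain root-mean-square error, with the leader velocity fed forward. The dependence on the graph can be removed if and only if the smoothness of the prior exceeds twice the state dimension. In our design, each fine detail of the dynamics is stored by a few agents, which overcompensate it on behalf of the others. On a chain, above the threshold, this beats exact GPR on the pooled data of each neighborhood by a factor of order $n^2$, however those data are placed. Below the threshold, it matches the order attainable on the chain with access to all data.

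The construction combines hierarchical surpluses and level-wise budgeting from sparse grids [10], ideas from sampling and quadrature on graphs [11], [12], and Sekanina's vertex ordering [13]. The converse adapts the classical bump-function method [14] to the network.

Section II collects notation and graph estimates, and Section III states the problem. Section IV contains the design, the lower bounds and the stability analysis. Section V treats the graph of [1], and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\mathbf 1$ for the all-ones vector. The symbols $c,C$ denote positive constants that may change from line to line. They depend only on $m$ and the prior, unless a subscript indicates further parameters. We write $f\asymp g$ if $cg\le f\le Cg$.

### B. Graph Theory

The followers form a connected, undirected, unweighted graph with vertex set $V$, $|V|=n$, Laplacian $L$ and maximum degree $\Delta$. A nonzero diagonal $0/1$ matrix $B$ marks the followers that see the leader. We set
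$$\tilde L=L+B,\qquad \Gamma=\tilde L^{-1},\qquad \lambda_{\min}=\lambda_{\min}(\tilde L).$$

The Cauchy–Schwarz inequality along a path to the leader gives $f_i^2\le n f^\top\tilde Lf$ for $f\in\mathbb R^n$, so $\lambda_{\min}\ge n^{-2}$. Also $\lambda_{\max}(\tilde L)\le2\Delta+1$. The entries of $\Gamma$ are nonnegative because $\tilde L$ is a nonsingular M-matrix.

The *chain* is the path $1,\dots,n$ in which only agent $1$ sees the leader. There $(\Gamma\mathbf 1)_i=i(2n-i+1)/2$, and hence $\|\Gamma\mathbf 1\|\asymp n^{5/2}$.

Given a numbering of the agents by $0,\dots,n-1$, a *$q$-class* is the set of agents whose numbers have a given residue modulo $q$. The empty set is a $q$-class exactly when $q>n$.

**Lemma 1.** There is a numbering such that, for every integer $q\ge1$ and every $f\in\mathbb R^n$ that vanishes on a $q$-class,
$$\|f\|^2\le 3q^2\,f^\top\tilde Lf .$$

*Proof.* We use the ordering idea of [13]. Let $y_0,\dots,y_{2n-2}$ be the depth-first walk around a rooted spanning tree. Give the root number $0$, and give the deeper of $y_{2t-1},y_{2t}$ number $t$. Each tree edge is crossed exactly once from odd to even depth, so each vertex receives exactly one number.

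Consecutively numbered vertices are joined by disjoint stretches of the walk, each of at most three steps. Every tree edge occurs twice in the walk, so
$$\sum_t(f_{t+1}-f_t)^2\le6f^\top Lf .$$

If the class is nonempty, its complement consists of runs of fewer than $q$ consecutive numbers, each adjacent to a zero of $f$. On a run, $\sum f_t^2$ is at most $q^2/2$ times the sum of the squared differences, starting from that zero. Summing over the runs proves the claim. If the class is empty, then $q>n$ and $\lambda_{\min}\ge n^{-2}$ suffices. ∎

## III. Problem Formulation

Following [1], the agents obey
$$\dot x_i=\tau(x_i)+u_i, \tag{1}$$
with a common unknown function $\tau$. The leader trajectory $x_l$ is continuously differentiable. As in [1], all states are assumed to remain in a compact set, here $\mathbb X=[0,1]^m$.

Let $e\in\mathbb R^{n\times m}$ have rows $e_i=x_i-x_l$, and let $\xi=\tilde Le$ be the consensus error. We consider the protocols
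$$u_i=-k\xi_i-\tilde\mu_i(x_i)+v(t), \tag{2}$$
where $k>0$ and $v$ is a common feedforward signal. The protocol of [1] with equal gains has $v=0$. The choice $v=\dot x_l$ isolates the error caused by learning.

**Assumption 1.** The components of $\tau$ are independent, continuous, centered stationary Gaussian processes on $\mathbb R^m$. The spectral density of their kernel $\kappa$ satisfies, for some $\nu>0$,
$$\hat\kappa(\omega)\asymp(1+\|\omega\|^2)^{-\nu-m/2}. \tag{3}$$

This covers the Matérn kernels of smoothness $\nu$ [2]. Throughout, we set
$$\alpha=\nu/m .$$

**Assumption 2.** Each agent stores at most $M$ exact samples $(y,\tau(y))$, with inputs $y\in\mathbb X$ fixed in advance.

The scarce resource is thus storage. Remark 2 discusses noise.

Agent $i$ may use the samples of the agents in a set $\mathcal A_i\ni i$. A *design* consists of the inputs and of functions $\tilde\mu_i$, measurable in $x$ and in these samples. It may depend on the graph. It is *$h$-hop* if each $\mathcal A_i$ lies within distance $h$ of $i$, and *silent* if $h=0$. The aggregation in [1] is a $1$-hop design.

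Let $r(x)$ be the matrix with rows $r_i(x)=\tau(x)-\tilde\mu_i(x)$.

**Lemma 2.** If $r$ is continuous and $v=\dot x_l$, then $k\,e(t)\to\Gamma r(x_l(t))$ as $k\to\infty$, for every $t>0$.

*Proof.* Variation of constants gives
$$k\,e(t)=k\exp(-kt\tilde L)e(0)+\int_0^{kt}\exp(-s\tilde L)\,\big[r_i(x_i(t-s/k))\big]_i\,ds .$$
Since $r$ is bounded, this formula shows that $e\to0$ uniformly on $[t/2,t]$. Hence $x_i(t-s/k)\to x_l(t)$ for each $s$, and dominated convergence applies. ∎

**Definition 1.** The *tracking constant* $\mathcal E$ of a design is given by
$$\mathcal E^2=\frac1n\int_{\mathbb X}\mathbb E\|\Gamma r(x)\|^2\,dx .$$
Its infimum over all designs, for a given graph, given sets $\mathcal A_i$ and given $M$, is $\mathcal E^*$.

Thus $\mathcal E/k$ is the root mean square of the leading-order tracking error over agents, leader positions and the prior. Our objective is to determine $\mathcal E^*$, and to decide when it is bounded independently of the graph.

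Assumptions 1 and 2 are in force in all results below. Our designs act componentwise, and our lower bounds use a single component. The proofs therefore treat $\tau$ as scalar-valued, which affects only constants.

## IV. Multilevel Protocol Design and Analysis

Section IV-A shows the limits of averaging and prepares a multiscale expansion. Section IV-B introduces the design and bounds $\mathcal E^*$ on every graph. Section IV-C proves the threshold, and Section IV-D treats finite gains.

### A. Gaussian Process Regression

Call a design *averaging* if each $\tilde\mu_i(x)$ is a convex combination of posterior means $\mathbb E[\tau(x)\mid\mathcal D_s]$, where the $\mathcal D_s$ are subsets of the samples accessible to $i$. The weights may depend on $x$ and on the inputs, but not on the observed values. The rule of [1] is averaging. Individual learning and GPR on pooled neighborhood data are averaging with weights constant in $x$.

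**Lemma 3.** Suppose each agent has access to at most $N$ samples.

1. Every design has $\int_{\mathbb X}\mathbb E\,r_i^2\ge cN^{-2\alpha}$ for all $i$.
2. An averaging design with weights constant in $x$ has $\mathcal E\ge cN^{-\alpha}\|\Gamma\mathbf 1\|/\sqrt n$.
3. Every averaging design has $\mathcal E\ge cN^{-2\alpha}\|\Gamma\mathbf 1\|/\sqrt n$.

*Proof.* Let $\tau=\sum_u\sqrt{\kappa_u}Z_u\varphi_u$ be the Karhunen–Loève expansion on $\mathbb X$, with $\kappa_1\ge\kappa_2\ge\cdots$. Under (3), the reproducing kernel Hilbert space on $\mathbb X$ is the Sobolev space of order $\nu+m/2$. It is classical that then $\kappa_u\asymp u^{-1-2\alpha}$; see [14].

Let $\mu=\sum_s\pi_s\mathbb E[\tau\mid\mathcal D_s]$, with constant convex weights and $|\mathcal D_s|\le N$. Put $t_u=\sum_s\pi_s\operatorname{Var}\mathbb E[Z_u\mid\mathcal D_s]$. On the Gaussian space, conditioning on $\mathcal D_s$ is an orthogonal projection of rank at most $N$. Hence $\sum_ut_u\le N$, and at most $2N$ of the $t_u$ exceed $1/2$.

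The $u$-th coefficient of $\tau-\mu$ has covariance $\sqrt{\kappa_u}(1-t_u)$ with $Z_u$. Therefore
$$\int_{\mathbb X}\mathbb E(\tau-\mu)^2\ge\sum_u\kappa_u(1-t_u)^2\ge\frac14\sum_{u>2N}\kappa_u\ge cN^{-2\alpha}.$$
Part 1 follows because the posterior mean minimizes the mean-square error. Part 2 follows because $(\Gamma r)_i/(\Gamma\mathbf 1)_i$ has the form $\tau-\mu$.

For part 3, $\mathbb E[\tau(x)r_i(x)]$ is a convex combination of posterior variances. Each is at least the posterior variance given all samples accessible to $i$. By part 1 and the nonnegativity of $\Gamma$,
$$\int_{\mathbb X}\mathbb E[\tau\,(\Gamma r)_i]\ge cN^{-2\alpha}(\Gamma\mathbf 1)_i .$$
The Cauchy–Schwarz inequality finishes the proof. ∎

On the chain with $1$-hop access, part 1 shows that a bound of the form $\|r\|/\lambda_{\min}$ cannot certify a tracking constant below order $n^2M^{-\alpha}$. Parts 2 and 3 show that, for averaging designs, the true error also grows like $n^2$.

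We now decompose $\tau$ by scale. Let $p=\lceil\nu\rceil$ and $\mathcal Z_j=\{0,1/(p2^j),\dots,1\}^m$ for $j\ge0$. Let $P_j$ denote interpolation on $\mathcal Z_j$ by continuous functions that, on each dyadic cube of side $2^{-j}$, are polynomials of degree at most $p$ in each variable. Write $\phi_{jz}$ for the nodal basis, set $P_{-1}=0$, and define the *coefficients*
$$\beta_{jz}=\tau(z)-(P_{j-1}\tau)(z),\qquad z\in\mathcal Z_j .$$
Each coefficient is computed from at most $C_0=1+(p+1)^m$ samples, and $|\mathcal Z_j|\le C2^{jm}$.

**Lemma 4.** We have $\tau=\sum_{j\ge0}\sum_{z\in\mathcal Z_j}\beta_{jz}\phi_{jz}$ uniformly on $\mathbb X$, and
$$\sum_z|\phi_{jz}(x)|\le C,\qquad \sum_z|\phi_{jz}(x)-\phi_{jz}(y)|\le C2^j\|x-y\|,\qquad \mathbb E\beta_{jz}^2\le C2^{-2j\nu}.$$

*Proof.* The first two bounds follow by scaling from a single cube. The interpolation spaces are nested, so the $j$-th inner sum equals $P_j\tau-P_{j-1}\tau$. Uniform continuity of $\tau$ gives $P_j\tau\to\tau$ uniformly.

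The variance bound is trivial for $j=0$. For $j\ge1$, write $\beta_{jz}=\sum_ug_u\tau(y_u)$, with $\sum_u|g_u|\le C$ and all $y_u$ in one cube of side $2^{1-j}$. This functional annihilates polynomials of degree at most $p$. Taylor's theorem therefore gives
$$\Big|\sum_ug_u\exp(\mathrm i\omega^\top y_u)\Big|\le C\min\{1,(2^{-j}\|\omega\|)^{p+1}\}.$$
Integrate the square against (3) and use $p+1>\nu$. ∎

### B. Multilevel Distributed Learning

For $S\subseteq V$, let $U(S)=\{i:\mathcal A_i\cap S=\emptyset\}$ be the set of agents without access to $S$.

We assign each coefficient $\beta_{jz}$ to a set $S_{jz}$, whose members store the samples needed to compute it. We also choose $d^{jz}\in\mathbb R^n$ with $d^{jz}_i=1$ on $U(S_{jz})$, and define
$$\tilde\mu_i=\sum_{j,z}(1-d^{jz}_i)\,\beta_{jz}\phi_{jz},\qquad\text{so that}\qquad r=\sum_{j,z}\beta_{jz}\phi_{jz}\,d^{jz}. \tag{4}$$
Agent $i$ uses only coefficients it can access. The weights $1-d_i^{jz}$ are computed offline and need not lie in $[0,1]$. This is what allows informed agents to compensate for the others.

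**Levels.** Let $\bar\ell=\lceil\log_2(2n)\rceil$, and choose budget shares $w_1,\dots,w_{\bar\ell}\ge0$ with sum one. For a small constant $\eta>0$, put
$$X_0=0,\qquad X_\ell=\eta M2^\ell w_\ell,\qquad \ell(j)=\max\{\ell\le\bar\ell:\ 2^{jm}\ge X_\ell\}.$$
We call $\ell(j)$ the *level* of the coefficients $\beta_{jz}$.

- Level $0$ is stored by everyone, with $d=0$.
- Level $\bar\ell$ is stored by no one, with $d=\mathbf 1$.
- A coefficient of intermediate level $\ell$ is stored by roughly a fraction $2^{-\ell}$ of the agents, as specified in the proofs below.

If $\ell(j)=\ell<\bar\ell$, then $2^{jm}<X_{\ell+1}$. We can therefore fix $\eta$ so that
$$\sum_{j:\,\ell(j)<\bar\ell}|\mathcal Z_j|\,2^{-\ell(j)}\le C\sum_{\ell<\bar\ell}X_{\ell+1}2^{-\ell}\le\frac{M}{6C_0}. \tag{5}$$
An agent respects its memory if it holds at most $M/C_0$ coefficients.

**Error.** Suppose the assignment, possibly random but independent of $\tau$, satisfies $\mathbb E\|\Gamma d^{jz}\|^2\le nT_\ell^2$ at each level $\ell\ge1$. We have $\sum_{j:\ell(j)=\ell}2^{-j\nu}\le CX_\ell^{-\alpha}$. Lemma 4 and Minkowski's inequality thus bound $(\mathbb E\,\mathcal E^2)^{1/2}$ by $C\sum_\ell X_\ell^{-\alpha}T_\ell$, where terms with $T_\ell=0$ are omitted. Choosing $w_\ell$ proportional to $(2^{-\alpha\ell}T_\ell)^{1/(1+\alpha)}$ gives
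$$(\mathbb E\,\mathcal E^2)^{1/2}\le CM^{-\alpha}\Big(\sum_{\ell=1}^{\bar\ell}(2^{-\alpha\ell}T_\ell)^{\frac1{1+\alpha}}\Big)^{1+\alpha}. \tag{6}$$

The best values of $T_\ell$ depend only on the network. Define
$$\Psi(S)=\frac1n\min\big\{\|\psi\|^2:\ (\tilde L\psi)_i=1\text{ for all }i\in U(S)\big\},\qquad \Theta_\ell^2=\min\mathbb E\,\Psi(S).$$
The second minimum is over random sets $S$ with $\mathbb P(i\in S)\le2^{-\ell}$ for all $i$, so it is a finite linear program. Put $\theta_\ell=2^{-\alpha\ell}\Theta_\ell$.

**Theorem 1.** For every graph and all access sets $\mathcal A_i$,
$$cM^{-\alpha}\Big(\sum_{\ell\ge1}\theta_\ell^2\Big)^{1/2}\le\mathcal E^*\le CM^{-\alpha}\Big(\sum_{\ell\ge1}\theta_\ell^{\frac1{1+\alpha}}\Big)^{1+\alpha}.$$
The lower bound holds for $M\ge1$, and the upper bound for $M\ge C_0\log_2(4n)$. Their ratio is at most $C(\log 2n)^{\alpha+1/2}$.

*Proof.* A random set admissible at level $\bar\ell$ is empty with probability at least $1/2$. Hence, for all $\ell$,
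$$\Theta_\ell^2\le\Psi(\emptyset)=\|\Gamma\mathbf 1\|^2/n\le2\Theta_{\bar\ell}^2. \tag{7}$$
The terms with $\ell>\bar\ell$ therefore change both sums by at most a constant factor. Hölder's inequality gives the stated ratio.

*Upper bound.* At the intermediate levels, draw the sets $S_{jz}$ independently from optimal distributions. Take $d^{jz}=\tilde L\psi$, where $\psi$ attains $\Psi(S_{jz})$. By (7), the bound (6) holds with $T_\ell=\sqrt2\,\Theta_\ell$.

The number $Y$ of coefficients held by an agent is a sum of independent indicators, and $\mathbb EY\le M/(6C_0)$ by (5). Chernoff's bound gives $\mathbb P(Y\ge R)\le2^{-R}$ for $R\ge6\,\mathbb EY$ [15, Thm. 4.4]. Taking $R=M/C_0$, some agent exceeds its memory with probability at most $1/4$. Moreover, $\mathcal E^2\le2\,\mathbb E\,\mathcal E^2$ with probability at least $1/2$. Some outcome is therefore both feasible and accurate.

*Lower bound.* Consider any design with $\mathcal E<\infty$, and fix $x$ such that $r(x)$ is square integrable. Let $\chi$ be smooth and supported in $[-\frac12,\frac12]^m$, with $\chi(0)=1$. Put
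$$\rho_\ell=(2^\ell M)^{-1/m},\qquad g_\ell(y)=\rho_\ell^\nu\,\chi\big((y-x)/\rho_\ell\big).$$
Up to a constant, the inner product of the reproducing kernel Hilbert space on $\mathbb R^m$ is $\int\hat g\,\overline{\hat g'}/\hat\kappa$. For $\ell'\ge\ell$, condition (3) gives
$$|\langle g_\ell,g_{\ell'}\rangle|\le C(\rho_\ell\rho_{\ell'})^{\nu+m}\int|\hat\chi(\rho_\ell\omega)|(1+\|\omega\|^2)^{\nu+m/2}d\omega\le C(\rho_{\ell'}/\rho_\ell)^{\nu+m}.$$

Let $W_\ell$ be the centered Gaussian variable corresponding to $g_\ell$. It satisfies $\mathbb E[W_\ell\tau(y)]=g_\ell(y)$ and $\mathbb E[W_\ell W_{\ell'}]=\langle g_\ell,g_{\ell'}\rangle$. This Gram matrix has bounded absolute row sums, so Bessel's inequality takes the form
$$\sum_{\ell\ge1}\big\|\mathbb E[W_\ell\,\Gamma r(x)]\big\|^2\le C\,\mathbb E\|\Gamma r(x)\|^2. \tag{8}$$

Let $S_\ell(x)$ be the set of agents with an input in the cube of side $\rho_\ell$ centered at $x$. For $i\in U(S_\ell(x))$, the variable $W_\ell$ is uncorrelated with all samples accessible to $i$, and hence independent of them. It follows that
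$$\mathbb E[W_\ell r_i(x)]=g_\ell(x)=\rho_\ell^\nu .$$
Thus $\psi=\rho_\ell^{-\nu}\mathbb E[W_\ell\Gamma r(x)]$ is feasible for $\Psi(S_\ell(x))$. The $\ell$-th term of (8) is therefore at least $n(2^\ell M)^{-2\alpha}\Psi(S_\ell(x))$.

For $x$ uniform in $\mathbb X$, we have $\mathbb P(i\in S_\ell(x))\le M\rho_\ell^m=2^{-\ell}$. Hence $\int_{\mathbb X}\Psi(S_\ell(x))\,dx\ge\Theta_\ell^2$, and integrating (8) completes the proof. ∎

### C. The Smoothness Threshold

The next lemma shows that, on any graph, one agent in $q$ can remove all slow network modes from the residual.

**Lemma 5.** Number the agents as in Lemma 1. For every $q$-class $S$, there is $d\in\mathbb R^n$ with $d_i=1$ for $i\notin S$ such that, for all $t>0$,
$$\|\Gamma d\|\le6\sqrt n\,q^2,\qquad \|d\|\le4nq,\qquad \|\exp(-t\tilde L)d\|\le q\sqrt{6n/t}\,\exp\!\Big(-\frac t{12q^2}\Big).$$

*Proof.* Let $U=V\setminus S$. If $U$ is empty, take $d=0$. Otherwise, let $\Pi$ be the spectral projector of $\tilde L$ onto the eigenvalues at least $\lambda_0=1/(6q^2)$, and put $H=\tilde L\Pi$. For $f$ supported in $U$, Lemma 1 gives
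$$f^\top Hf\ge f^\top\tilde Lf-\lambda_0\|f\|^2\ge\lambda_0\|f\|^2 .$$
So the principal submatrix $H_{UU}$ has all eigenvalues at least $\lambda_0$.

Let $g=H_{UU}^{-1}\mathbf 1$, extended by zero, and set $d=Hg$. Then $d=\mathbf 1$ on $U$, and
$$\|\Gamma d\|=\|\Pi g\|\le\sqrt n/\lambda_0,\qquad \|H^{1/2}g\|^2=\mathbf 1^\top g\le n/\lambda_0 .$$
Now write $d=H^{1/2}(H^{1/2}g)$. The second bound follows from $\lambda_{\max}(\tilde L)\le2n$. The third follows from $\sqrt\lambda\exp(-t\lambda)\le t^{-1/2}\exp(-t\lambda_0/2)$ for $\lambda\ge\lambda_0$. ∎

We can now state the main result.

**Theorem 2.** Let $M\ge2C_0$.

1. Every graph has a silent design with
$$\mathcal E\le CM^{-\alpha}\times\begin{cases}1,&\nu>2m,\\ (\log 2n)^3,&\nu=2m,\\ n^{2-\alpha},&\nu<2m.\end{cases}$$
2. On the chain with $n\ge4$, every $h$-hop design has
$$\mathcal E\ge c_hM^{-\alpha}\times\begin{cases}1,&\nu>2m,\\ (\log n)^{1/2},&\nu=2m,\\ n^{2-\alpha},&\nu<2m.\end{cases}$$
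The bound $\mathcal E\ge cM^{-\alpha}n^{2-\alpha}$ holds on the chain even if every agent can access all samples.
3. On every graph, every $h$-hop design has $\mathcal E\ge c_{h,\Delta}M^{-\alpha}$.

In particular, for fixed $h$ and $M$, the optimal $h$-hop tracking constant is bounded over all graphs if and only if $\nu>2m$.

*Proof.* *Part 1.* Regard the agent numbers as a subset of $\mathbb Z$, and keep a load counter at every integer. Process the coefficients of level below $\bar\ell$ in order of nondecreasing level. When a coefficient of level $\ell$ is reached, the load is $2^\ell$-periodic. Assign the coefficient to a residue class modulo $2^\ell$ of minimal load, and increase the load on that class by one.

Any two loads then differ by at most one at all times. Their final mean over a period is the left side of (5). Every load is thus at most $M/(6C_0)+1\le M/C_0$, and the design is feasible.

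At an intermediate level $\ell$, take $d^{jz}$ from Lemma 5 with $q=2^\ell$. That lemma also covers $d=\mathbf 1$ at level $\bar\ell$, because the empty set is a $2^{\bar\ell}$-class. So (6) holds with $T_\ell=6\cdot4^\ell$:
$$\mathcal E\le CM^{-\alpha}\Big(\sum_{\ell=1}^{\bar\ell}2^{\frac{(2-\alpha)\ell}{1+\alpha}}\Big)^{1+\alpha}.$$
Evaluating the sum gives the three cases.

*Part 2.* Let $K$ be the least power of two with $K\ge2(2h+1)$. For a power of two $q\in[4,n]$, define $\ell$ by $2^\ell=Kq$. The chain contains at least $n/(2q)$ disjoint blocks of $q$ consecutive agents. Each block can access at most $(2h+1)q$ agents. For a random set $S$ admissible at level $\ell$, a given block therefore lies in $U(S)$ with probability at least $1/2$.

In the interior of such a block, every feasible $\psi$ has second difference $-1$. On the block it thus equals $-t^2/2$ plus an affine function of the position $t$. Minimizing over the affine part gives
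$$\sum_{t\in\text{block}}\psi_t^2\ge\frac{q(q^2-1)(q^2-4)}{720}\ge cq^5 .$$
Hence $\Theta_\ell^2\ge cq^4$, and Theorem 1 yields
$$\mathcal E^2\ge c_hM^{-2\alpha}\sum_{q=4,8,\dots;\ q\le n}q^{4-2\alpha}.$$
This gives the three cases. For arbitrary access sets, keep only the term $\ell=\bar\ell$ in Theorem 1, and use (7) with $\|\Gamma\mathbf 1\|\asymp n^{5/2}$.

*Part 3.* Combine $\|\Gamma r\|\ge\|r\|/(2\Delta+1)$ with part 1 of Lemma 3 for $N=(\Delta+1)^hM$. ∎

**Remark 1.** The threshold balances two powers. A detail that takes $qM$ samples to resolve has size $(qM)^{-\alpha}$. About one agent in $q$ can store it, and spreading its compensation through the feedback costs a factor of order at most $q^2$. For $\nu>2m$ and fixed $h$, all graphs of bounded degree consequently have an optimal tracking constant of the same order $M^{-\alpha}$. In this respect, a chain with one link to the leader is as good as a bounded-degree network in which every follower sees the leader.

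**Remark 2.** The upper bounds use only the upper estimate in (3). They therefore hold with every $\nu$ for the squared exponential kernel used in [1].

The uniformity in $n$ does rely on accurate samples. Suppose each training value has an error of root mean square at most $\sigma_o$, shared by all agents that store it. The perturbation of $\Gamma r$ in the design of Theorem 2 then has two parts. The terms containing $\Gamma\mathbf 1$ telescope to a single interpolant of the errors. The terms containing $\Gamma d^{jz}$ contribute at most $C\sigma_o\sqrt n\sum_{\ell<\bar\ell}4^\ell$, because $X_{\ell+1}\le8X_\ell$ bounds the number of scales in each intermediate level. Thus $\mathcal E$ increases by at most $Cn^2\sigma_o$. We do not claim a graph-independent bound at a fixed noise level.

### D. Stability Analysis

At finite gain, the agents evaluate their models at different states, and the moving leader makes the residual vary in time. The decay estimate in Lemma 5 handles the time variation, and a small-gain argument handles the differing states.

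**Theorem 3.** Let $\nu>2m$, $M\ge2C_0$, $\delta\in(0,1)$ and $\gamma=\log(2M/\delta)$. On any graph, use the silent design of Theorem 2. With probability at least $1-\delta$, the following holds for all leader trajectories, all initial states and all gains with
$$k\lambda_{\min}\ge Cn\sqrt\gamma\,M^{-(\nu-1)/m}. \tag{9}$$
If $\|v(t)-\dot x_l(t)\|\le\bar v$ for all $t$, then the closed loop (1), (2) satisfies
$$\limsup_{t\to\infty}\frac{\|e(t)\|}{\sqrt n}\le\frac{C\sqrt\gamma\,M^{-\nu/m}}{k}+\frac{2\bar v}{k\lambda_{\min}}. \tag{10}$$

*Proof.* By Lemma 4, the Gaussian tail bound and a union bound, with probability at least $1-\delta$ we have
$$|\beta_{jz}|\le b_j:=C2^{-j\nu}\sqrt{j+\log(2/\delta)}\qquad\text{for all }j,z .$$
Since $\alpha>2$, the budget shares in Theorem 2 give $X_\ell\asymp M2^{3\ell/(1+\alpha)}$ for $1\le\ell\le\bar\ell$. Summing over the $j$ with $2^{jm}\ge X_\ell$ yields, for $s\in\{0,1\}$,
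$$\sum_{j:\,\ell(j)=\ell}2^{sj}b_j\le C\sqrt{\gamma\ell}\,\big(M2^{3\ell/(1+\alpha)}\big)^{-(\nu-s)/m}. \tag{11}$$

Level $0$ does not contribute to $r$. The last bound of Lemma 5 has time integral at most $C\sqrt n\,q^2$. From (4), Lemma 4 and (11) with $s=0$, we obtain
$$I:=\int_0^\infty\sup_{x\in\mathbb X}\|\exp(-t\tilde L)r(x)\|\,dt\le C\sqrt{n\gamma}\,M^{-\alpha}\sum_{\ell\ge1}\sqrt\ell\;2^{(2-\frac{3\alpha}{1+\alpha})\ell}.$$
The series converges because $\alpha>2$.

Similarly, $\|d\|\le4nq$ and (11) with $s=1$ show that every $r_i$ has Lipschitz constant at most
$$\Lambda=Cn\sqrt\gamma\,M^{-(\nu-1)/m}.$$
Here the sum over levels converges because $\frac3{1+\alpha}\cdot\frac{\nu-1}m\ge\frac{3(\alpha-1)}{1+\alpha}>1$.

The error dynamics can now be written as
$$\dot e=-k\tilde Le+r(x_l(t))+\zeta(t),\qquad \|\zeta(t)\|\le\Lambda\|e(t)\|+\sqrt n\,\bar v .$$
The number $R=\limsup_{t\to\infty}\|e(t)\|$ is finite, and variation of constants gives
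$$R\le\frac Ik+\frac{\Lambda R+\sqrt n\,\bar v}{k\lambda_{\min}} .$$
Condition (9) ensures $\Lambda\le k\lambda_{\min}/2$. Solving for $R$ proves (10). ∎

**Remark 3.** For any fixed graph, gain and $\delta$, condition (9) holds once $M$ is large enough. Connectivity remains in this condition and in the feedforward mismatch, but it is absent from the learning term of (10).

Our lower bounds concern the protocol class (2). They do not apply to controllers with online data collection or additional dynamic states, such as those of [4], [5].

## V. Numerical Example

The effect is already visible on the four-agent graph of [1], for which
$$\tilde L=\begin{bmatrix}2&0&-1&0\\0&3&-1&-1\\-1&-1&2&0\\0&-1&0&1\end{bmatrix},\qquad 4\Gamma=\begin{bmatrix}3&1&2&1\\1&3&2&3\\2&2&4&2\\1&3&2&7\end{bmatrix}.$$
In [1], each agent receives one quarter of the training data. We idealize this by letting each agent know $\tau$ exactly on its own quarter of the domain and have only the prior elsewhere. Precision weighting then passes the exact value to the owner's neighbors.

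On each quarter the residual is $r=\tau d$ for a fixed vector $d$. The table lists $\|4\Gamma d\|^2$, computed directly from the matrices above.

| Compensation | Owner 1 | Owner 2 | Owner 3 | Owner 4 | Mean |
|---|---|---|---|---|---|
| None | 399 | 399 | 399 | 399 | 399 |
| Individual learning | 288 | 236 | 231 | 172 | 231.75 |
| Aggregation of [1] | 156 | 15 | 63 | 79 | 78.25 |
| Silent, optimal weights | 134.4 | 22.96 | 56 | 65.27 | 69.66 |
| $1$-hop, optimal weights | 56 | 3.2 | 8 | 21.71 | 22.23 |

In the silent design, the four agents multiply their own predictions by $21/5$, $93/23$, $7/2$ and $145/63$. This alone gives a smaller mean-square error than the aggregation of [1]. Combining optimal weights with the same neighbor access reduces that error by a further factor of about three.

## VI. Conclusions

We have studied the best high-gain tracking accuracy that a bounded number of exact samples per agent can provide in leader-follower consensus. For Matérn-type priors and a bounded sharing radius, the optimal root-mean-square tracking constant is bounded over all connected graphs exactly when $\nu>2m$. The bound is attained without exchanging predictions, whereas averaging the neighbors' posterior means incurs growth of order $n^2$ on a chain. The exact logarithmic order at $\nu=2m$, the corresponding law for the worst agent, and the weakest admissible gain condition remain open.
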